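# Rehearse, Then Deploy: Optimal Batch Complexity for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in which the agent commits to a batch of episodes before seeing any of their outcomes. In tabular problems with horizon $H$ and $K$ episodes, $O(H+\log\log K)$ batches suffice for $\sqrt K$ regret. Whether doubly logarithmic adaptivity is possible beyond linear function approximation has been posed as an open problem. We settle it for model classes of bounded Eluder dimension. Our algorithm uses at most $6H+3+\lceil\log_2\log_2K\rceil$ batches, whatever the dimension. Its leading regret term is $\tilde O(\sqrt{dHK\log N})$, where $d$ is the Eluder dimension and $N$ is a covering number. We prove that $\Omega(H+\log\log K)$ batches are necessary, and that no dimension-free count is possible under the weaker assumption of bounded Bellman Eluder dimension. Finally, in preference-based RL, we show that the human need only be consulted $\lceil\log_2\log_2K\rceil+9$ times, which is asymptotically optimal.

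## 1. Introduction

An RL agent improves by acting, observing the result and revising its policy. Most regret guarantees allow a revision after every episode. In clinical studies, recommendation systems and training from human feedback, episodes can run in parallel, but each new round of data collection is slow. The number of rounds, or *batches*, is then a resource of its own.

For tabular problems, $O(H+\log\log K)$ batches give near-optimal regret (Zhang et al., 2022). With general function approximation, existing methods need about $dH\log K$ policy updates at data-dependent times, or polynomially many batches on a fixed schedule (Xiong et al., 2023). The survey of Yin et al. (2025, Section 7.3) lists doubly logarithmic adaptivity beyond linear models as a major open problem.

There are two obstacles. First, value-targeted regression (Ayoub et al., 2020) decides what to measure from the latest optimistic value function, and so from the latest data. Second, designing a batch requires predicting where policies go. Tabular methods estimate individual transition probabilities to constant relative error by counting, which is unavailable in a general class. The usual additive error $m^{-1/2}$ from $m$ episodes is too large for later batches. Relearning the dynamics at each accuracy level would cost $H\log\log K$ batches.

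Our starting point is an idea from the work of Chen et al. (2022) on preference-based RL. Having no rewards from which to compute values, they regress on the *most uncertain* target function and explore with the *most uncertain* near-optimal policies. Uncertainty can be computed from where measurements are taken, without their outcomes. Their sequential rule can therefore be rehearsed in a rough simulator and then deployed in one batch. Our contributions are the following.

- We obtain $\sqrt K$ regret in $O(H+\log\log K)$ batches for every model class of bounded Eluder dimension. The main step is to learn a simulator with constant relative error and additive error $m^{-3/5}$. Since $3/5>1/2$, it can be frozen after three stages.
- We prove a matching lower bound. Its horizon term is $\Omega(H)$, whereas earlier bounds lose a factor logarithmic in $K$. We also show that Bellman Eluder dimension cannot replace Eluder dimension.
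- For preference-based RL, we recover the fully sequential regret bound of Chen et al., up to a lower-order term, with an asymptotically optimal number of rounds of human feedback.

## 2. Related Work

**RL with Limited Adaptivity** The $\log\log K$ schedule and its necessity come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Qiao et al. (2022) and Zhang et al. (2022) extend the schedule to tabular RL. We follow their plan of layerwise exploration followed by policy elimination. Known batch lower bounds have horizon term $H/\log_AK$ with $A$ actions, or a similar term with $d$ features (Zhang et al., 2022; Huang et al., 2022). For linear MDPs, Hu et al. (2026) obtain $K^{3/4}$ regret with $O(H\log\log K)$ updates. For general classes, Kong et al. (2021), Velegkas et al. (2022), Xiong et al. (2023) and Zhao et al. (2023) give switching bounds that grow with both the dimension and $\log K$.

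**Uncertainty-driven Exploration** Targets chosen by uncertainty also appear in reward-free linear mixture MDPs (Zhang et al., 2021). Running a learner without labels to plan an experiment is due to Zanette et al. (2021) for linear contextual bandits and Pacchiano et al. (2024) for Eluder classes. They have samples from the context distribution, whereas our distributions depend on unknown dynamics. Normalizing targets by their variance follows Zhou et al. (2021) and Huang et al. (2023).

## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mu[F]=\int F\,d\mu$. The notation $\tilde O$ hides logarithmic factors.

### 3.1 Batched Episodic RL

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and no bound depends on their sizes. An episode starts at a fixed state $s_1$. At step $h\in[H]$, the pair $x_h=(s_h,a_h)$ produces $s_{h+1}\sim P_h^*(\cdot\mid x_h)$.

The reward is any known function $r(\tau)\in[0,1]$ of the trajectory $\tau=(x_1,\dots,x_H,s_{H+1})$. Let $\Pi$ be the compact set of randomized history-dependent policies, and let $J(\pi)=\mathbb E^\pi r(\tau)$. The regret is
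$$Reg(K)=\sum_{k=1}^K\Big(\max_\pi J(\pi)-J(\pi_k)\Big).$$
In each batch, the agent chooses a number of episodes and a policy for each. It sees the trajectories when the batch ends.

### 3.2 General Function Approximation

**Definition 3.1 (Eluder Dimension; Russo & Van Roy, 2013).** A point $z$ is $\epsilon$-independent of $z_1,\dots,z_j$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')^2(z_i)\le\epsilon^2$ and $|f-f'|(z)>\epsilon$. The $\alpha$-Eluder dimension of $\mathcal F$ is the greatest length of a sequence in which, for some $\epsilon\ge\alpha$, every point is $\epsilon$-independent of its predecessors.

**Model Complexity** We use the model assumption of Ayoub et al. (2020) and Chen et al. (2022), with a separate kernel at each step. Known classes $\mathcal P_h$ contain $P_h^*$. Put $\mathcal V=[0,1]^{\mathcal S}$, $PV(x)=\sum_sP(s\mid x)V(s)$, and
$$\mathcal F_h=\{(x,V)\mapsto PV(x):P\in\mathcal P_h\}.$$
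Let $d_h\ge1$ bound the $1/K$-Eluder dimension of $\mathcal F_h$, and let $N_h$ be its $K^{-2}$-covering number in supremum norm. For $\delta\in(0,1)$, define
$$\beta_h=10\log\frac{N_hHK}{\delta}+6,\qquad D=\sum_{h=1}^Hd_h\beta_h,\qquad \Gamma=1600(1+2\log K)D.$$

**Definition 3.2 (Closeness).** A sub-probability measure $\nu$ is *$\rho$-close* to $\mu$ if $|\nu[F]-\mu[F]|\le\mu[F]/2+\rho$ for every $F$ with values in $[0,1]$.

## 4. Main Results for Batched RL

We describe the algorithm, state its regret, and then show that its number of batches is optimal.

### 4.1 Algorithm

**Rehearsal** Every batch is one call to Algorithm 1. Its inputs are:

- a policy set $\Pi'$ and a set of steps $I\subseteq[H]$;
- model sets $\mathcal B_h$ and simulated laws $\nu_h^\pi$ of $x_h$, for $h\in I$;
- a slack $\rho>0$, a level $\lambda\in[1/K,1]$ and a size $n$.

The admissible targets at $x$ are
$$\mathcal V_h(x)=\{V\in\mathcal V:\ \mathrm{Var}_{P(\cdot\mid x)}V\le\lambda,\ \ |(P-P')V(x)|\le\lambda\ \ \forall P,P'\in\mathcal B_h\}.$$
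At level $1$, all targets are admissible. Put $L=\lfloor\log_2K\rfloor$ and $\psi_t(y)=\min\{y^2/t^2,1\}$. Clipping at $1$ limits the influence of states that the simulator wrongly expects to reach.

> **Algorithm 1: Probe$(\Pi',I,\mathcal B,\nu,\rho,\lambda,n)$**
>
> Separately for each $t\in\{2^{-1},\dots,2^{-L}\}$, perform rounds $j=1,\dots,n$ without interaction:
>
> 1. For $h\in I$, call $(P,P')\in\mathcal B_h^2$ *unresolved* if
> $$\sum_{j'<j}\int\psi_t\big((P-P')V_{j',h,x}(x)\big)\,\nu_h^{\pi_{j'}}(dx)\le M_h:=\frac{24\lambda\beta_h}{t^2}+n\rho.$$
> 2. Let $b_{j,h}(x,V)$ be the supremum of $|(P-P')V(x)|$ over unresolved pairs. Choose $V_{j,h,x}\in\arg\max_{V\in\mathcal V_h(x)}b_{j,h}(x,V)$. Set $U_{j,h}=\{x:b_{j,h}(x,V_{j,h,x})>t\}$.
> 3. Choose $\pi_j\in\arg\max_{\pi\in\Pi'}\sum_{h\in I}\nu_h^\pi(U_{j,h})$.
>
> Execute all $nL$ policies in one batch. Let $\mathcal L_h(P)$ be the sum over episodes of $(PV(x_h)-V(s_{h+1}))^2$, where $V=V_{j,h,x_h}$ is that episode's rehearsed target. For $h\in I$, return
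> $$\mathcal B_h^+=\{P\in\mathcal B_h:\mathcal L_h(P)\le\inf_{\mathcal B_h}\mathcal L_h+\lambda\beta_h\},$$
> $$w_h(x)=\sup\{|(P-P')V(x)|:P,P'\in\mathcal B_h^+,\ V\in\mathcal V_h(x)\}.$$

**Simulator and Near-optimal Policies** The simulator is learned one step at a time, with two batches per step. The first finds the pairs where the model is accurate to $\lambda$. The second improves accuracy on targets of small variance, which govern rare events.

> **Algorithm 2: Rehearsed Exploration with Policy Elimination**
>
> Set $\Pi_1=\Pi$. Run stages $i=1,2,\dots$, stopping after $K$ episodes. Perform steps 1–3 only when $i\le3$. Later stages reuse the parameters and outputs of stage 3.
>
> 1. Set $m=\lceil K^{1-2^{-i}-1/64}\rceil$, $\lambda=m^{-1/5}/(4H\Gamma)$, $\rho=1/(m\lambda^2)$ and $\bar\rho=5H\Gamma\rho$.
> 2. *Calibration.* For $h=1,\dots,H$:
>    - Let $\nu_h^\pi$ be the law of $x_h$ under $\pi,\hat P_1,\dots,\hat P_{h-1}$, restricted without normalization to $\{x_l\in G_l\ \forall l<h\}$.
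>    - Let $(\mathcal C_h,w_h)=\mathrm{Probe}(\Pi_i,\{h\},\mathcal P_h,\nu_h,\rho,1,m)$ and $G_h=\{w_h\le\lambda\}$.
>    - Let $\hat P_h$ be any model returned by $\mathrm{Probe}(\Pi_i,\{h\},\mathcal C_h,\nu_h,\rho,\lambda,m)$.
> 3. *Screening.* Let $\hat\nu_h^\pi$ be the unrestricted law of $x_h$ under $\pi,\hat P$. Let $(\mathcal B_h)_h$ be the sets returned by $\mathrm{Probe}(\Pi_i,[H],\mathcal P,\hat\nu,\bar\rho,1,m)$.
> 4. *Evaluation.* With $n_i=\lceil K^{1-2^{-i}}\rceil$, run $\mathrm{Probe}(\Pi_i,[H],\mathcal B,\hat\nu,\bar\rho,\lambda,n_i)$. Pick any returned models, and let $J_i(\pi)$ be the value of $\pi$ under them.
> 5. *Elimination.* With $\Delta_i=6\sqrt{\Gamma/n_i}+6\Gamma\bar\rho$, set
> $$\Pi_{i+1}=\{\pi\in\Pi_i:J_i(\pi)\ge\max_{\Pi_i}J_i-2\Delta_i\}.$$

If $K^{4/5}<4H\Gamma$, the agent instead plays an arbitrary policy throughout.

### 4.2 Regret Upper Bound

**Theorem 4.1.** *Let $K\ge2$. Algorithm 2 uses at most $6H+3+\lceil\log_2\log_2K\rceil$ batches, whose lengths are fixed in advance. With probability at least $1-\delta$,*
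$$Reg(K)\le\tilde O\big(\sqrt{DK}+H^4D^4K^{31/64}\big).$$

The proof is in Appendix A.

For $d$-dimensional linear mixture models with bounded features and parameters, both $d_h$ and $\log N_h$ are $\tilde O(d)$ (Russo & Van Roy, 2013; Ayoub et al., 2020). Rescaling the reward by $H$ gives the following.

**Corollary 4.2 (Linear Mixture Models).** *With rewards in $[0,1]$ at each step, $O(H+\log\log K)$ batches suffice for regret $\tilde O(d\sqrt{H^3K}+\mathrm{poly}(d,H)K^{31/64})$.*

The leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound of Zhou et al. (2021), which holds even for fully adaptive agents.

### 4.3 Information-Theoretic Lower Bound

In this subsection, agents may randomize and choose batch lengths adaptively. Regret means worst-case expected regret. Both results are proved in Appendix B.

**Theorem 4.3.** *Let $H,K\ge2$.*

*(a) There are classes with $d_h\le6\log_2(2K)+2$ and $|\mathcal P_h|\le2K$ on which every agent with at most $\lfloor H/2\rfloor$ batches has regret at least $K/2$.*

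*(b) There is a two-dimensional linear mixture class on which every agent with $B$ batches has regret at least $K^{1/2+2^{-B-1}}/(32B^2)$.*

Part (b) is the known bandit bound, which we include for completeness. Once $K$ exceeds a polynomial in $H$, any guarantee of the form $\mathrm{poly}(D,\log K)\sqrt K$ needs $\Omega(H+\log\log K)$ batches: use (a) if $H\ge\log\log K$, and (b) otherwise. **The batch complexity is therefore $\Theta(H+\log\log K)$.**

The switching bounds of Xiong et al. (2023) also cover classes of low Bellman Eluder dimension (Jin et al., 2021). For a bandit with reward $f^*\in\mathcal F$, this dimension, taken over point masses, is Definition 3.1 with $f'$ fixed to $f^*$. That change rules out a dimension-free number of batches.

**Proposition 4.4.** *For every $q,K$, there is a class of noiseless bandits with Bellman Eluder dimension $O(q^3\log(2K))$, at every scale and for every $f^*$, on which any agent with $q$ batches has regret at least $K/4$.*

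## 5. RL with Few Rounds of Human Feedback

### 5.1 Setup and Learning Objective

In the model of Chen et al. (2022), an episode runs two policies. A human prefers the first trajectory with probability $\mathbb T(\tau_1,\tau_2)=1-\mathbb T(\tau_2,\tau_1)$. The function $\mathbb T$ lies in a known class with $1/K$-Eluder dimension at most $d_{\mathbb T}\ge1$ and $K^{-2}$-covering number $N_{\mathbb T}$.

Write $\mathbb T(\pi,\pi')$ for the expected preference, and fix $\pi^*$ with $\mathbb T(\pi^*,\pi)\ge1/2$ for all $\pi$. The regret is $\sum_{k=1}^K\sum_{j=1}^2(\mathbb T(\pi^*,\pi_{k,j})-1/2)$. A *human round* is a batch in which preferences are requested.

### 5.2 Algorithm

View an episode as one process of horizon $2H+1$ whose state records the history. It generates the two trajectories in turn and then the preference bit, which serves as the reward. Thus $J(\pi,\pi')=\mathbb T(\pi,\pi')$.

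Run Algorithm 2 on this process with policy sets $\Pi_i\times\Pi_i$, and replace elimination by
$$\Pi_{i+1}=\{\pi\in\Pi_i:J_i(\pi,\pi')\ge1/2-\Delta_i\ \ \forall\pi'\in\Pi_i\}.$$
Preferences are requested only when $2H+1\in I$.

### 5.3 Theoretical Guarantees

**Theorem 5.1.** *This algorithm uses $O(H+\log\log K)$ batches and at most $\lceil\log_2\log_2K\rceil+9$ human rounds. With $D'=D+d_{\mathbb T}\log(2N_{\mathbb T}/\delta)$, its regret is*
$$\tilde O\big(\sqrt{D'K}+H^4D'^4K^{31/64}\big)$$
*with probability at least $1-\delta$. Conversely, expected regret $\sqrt K\,\mathrm{polylog}K$ requires $\log_2\log_2K-O(\log\log\log K)$ human rounds, even with two actions and known transitions.*

The proof is in Appendix C. The leading term is that of Theorem 4.1 of Chen et al., whose algorithm has $K$ human rounds.

## 6. Conclusion

For model classes of bounded Eluder dimension, $\sqrt K$ regret has batch complexity $\Theta(H+\log\log K)$.

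Several questions remain. Our algorithm is not computationally efficient. Its second regret term dominates until $K$ is a high-degree polynomial in $D$. Our upper bound also needs a model class, and we do not treat classes that contain only value functions.

## A. Proof of Theorem 4.1

If $K^{4/5}<4H\Gamma$, then $Reg(K)\le K\le(4H\Gamma)^{5/4}$ and the theorem holds. Assume otherwise, so that $L\ge2$ and every level lies in $[1/K,1]$. Only completed batches need analysis, and each has at most $K$ episodes.

**Lemma A.1.** *With probability at least $1-\delta$, the following holds for every call and every $h\in I$. We have $P_h^*\in\mathcal B_h^+$, and every $P\in\mathcal B_h^+$ satisfies*
$$Q(P):=\sum_{t,j}\mathbb E^{\pi_j}\big[((P-P_h^*)V_{j,h,x_h}(x_h))^2\big]\le4\lambda\beta_h.$$

*Proof.* Condition on the past and suppose $P_h^*\in\mathcal B_h$. The episodes of the batch are independent. Fix $P\in\mathcal B_h$. In an episode with target $V$, put
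$$g=(P-P_h^*)V(x_h),\qquad \xi=P_h^*V(x_h)-V(s_{h+1}).$$
The excess loss is $Z=g^2+2g\xi$. We have $\mathbb EZ=\mathbb Eg^2$, and admissibility gives $|Z|\le3\lambda$ and $\mathbb EZ^2\le5\lambda\mathbb Eg^2$. Since $e^{-z}\le1-z+z^2$ on $[-1,1]$,
$$\mathbb Ee^{-Z/(10\lambda)}\le e^{-\mathbb Eg^2/(20\lambda)}.$$

The set $\mathcal B_h$ has a $2K^{-2}$-cover by at most $N_h$ of its own elements. Moving to a cover element changes each of $\mathcal L_h$ and $Q$ by at most $4/K\le4\lambda$. By Markov's inequality and a union bound over the cover, with probability at least $1-\delta/(HK)$,
$$\mathcal L_h(P)-\mathcal L_h(P_h^*)\ge Q(P)/2-\lambda\beta_h\qquad\forall P\in\mathcal B_h.$$
Both claims follow from this inequality. Induct over the calls, and take a union bound over at most $HK$ regressions. ∎

We work on this event from now on.

**Lemma A.2.** *Suppose that for all $\pi\in\Pi'$ and $h\in I$, the input $\nu_h^\pi$ is $\rho$-close to a measure $\mu_h^\pi$ that is at most the true law of $x_h$ under $\pi$. Let $t_0=\sqrt{80\lambda/(n\rho)}$. Then for every $\pi\in\Pi'$,*
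$$\sum_{h\in I}\mu_h^\pi(w_h>t_0)\le\Gamma\rho,\qquad\sum_{h\in I}\mu_h^\pi\big[w_h^2\mathbf 1\{w_h\le t_0\}\big]\le\frac{\lambda\Gamma}{n}.$$

*Proof.* Fix a rehearsal threshold $t$ and a step $h$. We first show that
$$\sum_{j=1}^n\nu_h^{\pi_j}(U_{j,h})\le2d_h(2M_h+1).\tag{1}$$
For each $x\in U_{j,h}$, fix a pair unresolved at round $j$ whose difference $g_{j,x}$ satisfies $|g_{j,x}(x,V_{j,h,x})|>t$. For the analysis only, draw independent $X_j\sim\nu_h^{\pi_j}$. Missing mass goes to a dummy point at which all differences vanish.

Put $z_j=(X_j,V_{j,h,X_j})$, and mark $j$ if
$$X_j\in U_{j,h}\quad\text{and}\quad\sum_{j'<j}\psi_t(g_{j,X_j}(z_{j'}))\le2M_h.$$
Given $X_j=x\in U_{j,h}$, this sum has mean at most $M_h$, because the pair is unresolved. Hence $j$ is marked with probability at least $\nu_h^{\pi_j}(U_{j,h})/2$. By Lemma D.1, at most $d_h(2M_h+1)$ indices are marked. Taking expectations proves (1).

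Now take $P,P'\in\mathcal B_h^+$. By closeness and Lemma A.1, their sum in step 1 of Algorithm 1 is at most
$$\frac32\cdot\frac{2Q(P)+2Q(P')}{t^2}+n\rho\le M_h.$$
So this pair is unresolved in every round, and $\{w_h>t\}\subseteq U_{j,h}$ for all $j$. The choice of $\pi_j$ and (1) give
$$\sum_{h\in I}\nu_h^\pi(w_h>t)\le\frac1n\sum_{j=1}^n\sum_{h\in I}\nu_h^{\pi_j}(U_{j,h})\le\sum_{h\in I}\frac{2d_h(2M_h+1)}n.$$
Closeness implies $\mu[F]\le2\nu[F]+2\rho$. For rehearsal thresholds $t<\lambda$, we therefore have
$$p(t):=\sum_{h\in I}\mu_h^\pi(w_h>t)\le D\Big(\frac{196\lambda}{nt^2}+10\rho\Big).$$

With $800$ in place of $196$, this holds for every $t>0$:

- for $t\ge\lambda$, we have $p(t)=0$;
- for $2^{-L}\le t<\lambda$, round $t$ down to a rehearsal threshold;
- for $t<2^{-L}$, the right side is at least $D\ge|I|$.

Thus $p(t_0)\le20D\rho\le\Gamma\rho$. For $t\le t_0$, we have $p(t)\le D\min\{1,a/t^2\}$, where $a=1600\lambda/n\ge K^{-2}$. The second sum in the lemma is at most
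$$\int_0^{\min\{t_0,1\}}2t\,p(t)\,dt\le Da(1+2\log K)=\lambda\Gamma/n.\qquad∎$$

For a call at level $1$, Markov's inequality then gives, for all $y>0$,
$$\sum_{h\in I}\mu_h^\pi(w_h>y)\le\Gamma\rho+\frac{\Gamma}{ny^2}.\tag{2}$$

**Lemma A.3.** *In a call at level $\lambda$, let $x$ satisfy $|(P-P')V(x)|\le\lambda$ for all $P,P'\in\mathcal B_h$ and $V\in\mathcal V$. Then for all $P\in\mathcal B_h^+$ and $V\in\mathcal V$, with $\sigma^2=\mathrm{Var}_{P_h^*(\cdot\mid x)}V$,*
$$|(P-P_h^*)V(x)|\le\min\big\{\lambda,\ \lambda^{-1/2}w_h(x)\sqrt{\lambda+\sigma^2}\big\}.$$

*Proof.* The first bound is the hypothesis. The function $(V-P_h^*V(x))^2$ belongs to $\mathcal V$, so $V$ has variance at most $\sigma^2+\lambda$ under every model in $\mathcal B_h$. Therefore $\sqrt{\lambda/(\lambda+\sigma^2)}\,V$ is admissible. Apply the definition of $w_h$. ∎

**Lemma A.4.** *After calibration in stage $i$, for every $\pi\in\Pi_i$, the trajectory law under $\hat P$ is $\bar\rho$-close to the true trajectory law.*

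*Proof.* Write $\mathbb E$ and $\hat{\mathbb E}$ for the true and simulated expectations under $\pi$. Let $A_h=\{x_l\in G_l\ \forall l\le h\}$, and let $\mu_h^\pi$ be the true law of $x_h$ restricted to $A_{h-1}$.

We prove by induction on $h=0,\dots,H$ that, for all $\pi\in\Pi_i$,
$$|\hat{\mathbb E}F-\mathbb EF|\le\mathbb EF/2+\rho\tag{3}$$
whenever $F(x_1,\dots,x_h,s_{h+1})\in[0,1]$ vanishes outside $A_h$. The case $h=0$ is immediate.

Assume (3) below $h$. Averaging over $a_l$ shows that $\nu_l^\pi$ is $\rho$-close to $\mu_l^\pi$ for every $l\le h$. Lemma A.2 therefore applies to both calls at each such step. Let $w_l$ and $t_0$ refer to the second call.

We apply Lemma D.2 to $F$. Its error $e_l$ vanishes outside $A_l$, and Lemma A.3 applies on $A_l$. So we may take
$$u_l=\lambda^{-1/2}w_l(x_l)\mathbf 1\{w_l(x_l)\le t_0\}\mathbf 1_{A_{l-1}},\qquad v_l=\lambda\mathbf 1\{w_l(x_l)>t_0\}\mathbf 1_{A_{l-1}}.$$
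Lemma A.2 permits $\varepsilon^2=H\Gamma/m$ and $\zeta=H\Gamma\lambda\rho\le\rho/4$. Since $2\varepsilon\sqrt{\mathbb EF}\le\mathbb EF/2+2\varepsilon^2$,
$$|\hat{\mathbb E}F-\mathbb EF|\le\frac{\mathbb EF}2+\frac{4H\Gamma}m+\sqrt H\,m^{-3/5}+\frac\rho2.$$
As $\rho=16H^2\Gamma^2m^{-3/5}$, the two middle terms total at most $\rho/2$. This proves (3).

By (2) for the first call at step $h$, we have $\mu_h^\pi(G_h^c)\le\Gamma\rho+\Gamma/(m\lambda^2)=2\Gamma\rho$. Closeness gives $\nu_h^\pi(G_h^c)\le4\Gamma\rho$. Hence $A_H^c$ has probability at most $4H\Gamma\rho$ under either model.

Split an arbitrary $F\in[0,1]$ into $F\mathbf 1_{A_H}+F\mathbf 1_{A_H^c}$. Its total error is at most $\mathbb EF/2+\rho+4H\Gamma\rho\le\mathbb EF/2+\bar\rho$. ∎

**Lemma A.5.** *In every completed stage, $|J_i(\pi)-J(\pi)|\le\Delta_i$ for all $\pi\in\Pi_i$.*

*Proof.* The policy sets are nested. By Lemma A.4, Lemma A.2 therefore applies to screening and to every later evaluation, with slack $\bar\rho$ and unrestricted true laws.

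Let $G_h'$ be the set where the screening width is at most $\lambda$. By (2),
$$\sum_h\Pr{}^\pi(x_h\notin G_h')\le\Gamma\bar\rho+\Gamma\rho\le2\Gamma\bar\rho.$$
Let $w_h$ and $t_0$ refer to the evaluation call. Lemma A.3 applies on $G_h'$. We can thus use Lemma D.2 for the evaluation models, with $F=r$ and
$$u_h=\lambda^{-1/2}w_h(x_h)\mathbf 1\{w_h(x_h)\le t_0\},\qquad v_h=\lambda\mathbf 1\{w_h(x_h)>t_0\}+\mathbf 1\{x_h\notin G_h'\}.$$
Here $\varepsilon^2=\Gamma/n_i$, $\zeta=3\Gamma\bar\rho$ and $\lambda H\le1$. If $\varepsilon\le1$, the error is at most $6\varepsilon+6\Gamma\bar\rho=\Delta_i$. Otherwise $\Delta_i>1$ and the claim is trivial. ∎

*Proof of Theorem 4.1.* Calibration and screening use at most $3(2H+1)$ batches. For $i=\lceil\log_2\log_2K\rceil$ we have $Ln_i\ge K$, so the algorithm stops by that stage.

By Lemma A.5, an optimal policy is never eliminated, and every policy in $\Pi_{i+1}$ has gap at most $4\Delta_i$. Writing $m_i$ for the size used in stage $i\le3$,
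$$\Delta_i=6\sqrt{\Gamma/n_i}+480H^3\Gamma^4m_{\min\{i,3\}}^{-3/5}.$$
Stage $i$ has at most $2LK^{1-2^{-i}}(1+3HK^{-1/64})$ episodes. Moreover,
$$K^{1-2^{-i-1}}n_i^{-1/2}\le K^{1/2},\qquad K^{1-2^{-i-1}}m_{\min\{i,3\}}^{-3/5}\le K^{31/64}.$$
For the second inequality, the exponents for $i=1$, $i=2$ and $i\ge3$ are at most $147/320$, $139/320$ and $155/320=31/64$.

In stage 1 the gap is at most $1$. Every stage therefore has regret $O\big(L(\sqrt{\Gamma K}+H^4\Gamma^4K^{31/64})\big)$. Summing over the stages completes the proof. ∎

## B. Proofs of Theorem 4.3 and Proposition 4.4

We build two tests, each of small Eluder dimension, that together accept exactly one action. The construction is of Ramsey type; see Li et al. (2022) for related uses of such arguments.

A *ladder* in a binary matrix is a sequence $(u_i,u_i',c_i)$ such that rows $u_i,u_i'$ differ in column $c_i$ and agree in columns $c_1,\dots,c_{i-1}$.

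**Lemma B.1.** *For $N\ge2$, there are binary $N\times N$ matrices $C,C'$ that equal $1$ on the diagonal, satisfy $C'=1-C$ off it, and have no ladder longer than $6\log_2N+2$.*

*Proof.* Choose the off-diagonal entries of $C$ as independent fair bits.

The columns of a ladder are distinct, and its row pairs are the edges of a forest. Indeed, suppose they contain a cycle, and let $i$ be its smallest index. Then edge $i$ would be the only edge of the cycle whose endpoints differ in column $c_i$, which is impossible.

Fix $k$ ordered forest edges and $k$ distinct columns. Each column has just one nonrandom entry, so the parities along the edges are independent fair bits. Different columns are also independent. The required agreements thus have probability $2^{-k(k-1)/2}$.

For $k=\lceil6\log_2N\rceil+2$, a ladder of length $k$ exists with probability at most $N^{3k}2^{-k(k-1)/2}<1/2$. The matrix $C'$ has the same law as $C$, so some choice works for both. ∎

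The next lemma is the combination-lock argument of Huang et al. (2022) and Zhang et al. (2022). Let $\theta_1,\dots,\theta_q$ be independent and uniform on $[2K]$. An episode *opens gate $l$* if its first $l$ guesses equal $\theta_1,\dots,\theta_l$.

**Lemma B.2.** *Suppose that a deterministic policy's $l$-th guess depends only on $\theta_1,\dots,\theta_{l-1}$. Suppose also that the observation of an episode that does not open gate $l$ depends only on its policy and $\theta_1,\dots,\theta_l$. Then, with probability at least $1/2$, an agent with $q$ batches never opens gate $q$.*

*Proof.* Fix all randomness of the agent and its policies. Let $E_b$ be the event that, for each $l\le b$, batch $l$ does not open gate $l$.

By induction, $\theta_1,\dots,\theta_{b-1}$ determine $E_{b-1}$. On that event they also determine the size $k_b$ and the policies of batch $b$. Each policy opens gate $b$ for at most one value of $\theta_b$. Hence
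$$\Pr(E_{b-1}\setminus E_b)\le\mathbb E[k_b]/(2K).$$
These bounds sum to at most $1/2$. On $E_q$, no episode opens gate $q$. ∎

*Proof of Theorem 4.3(a).* Let $N=2K$ and $q=\lfloor H/2\rfloor$. The actions are $[N]$. The states are $[N]$, an initial state *alive*, and an absorbing state *dead*.

- At step $2l-1$, action $a$ moves *alive* to state $a$ if $C(\theta_l,a)=1$.
- At step $2l$, state $a$ moves to *alive* if $C'(\theta_l,a)=1$.

All other transitions at these steps lead to *dead*. If $H$ is odd, the last step preserves the state. The reward is $1$ for ending *alive* and $0$ otherwise.

Both tests accept exactly when $a=\theta_l$. The optimal value is therefore $1$, and Lemma B.2 gives regret at least $K/2$.

Each $\mathcal P_h$ has at most $N$ members. At a point $(x,V)$, the difference of two members is a scalar $\kappa(x,V)$ times the difference of two entries in the column specified by $x$. In an $\epsilon$-independent sequence, every point has $|\kappa|>\epsilon$. Each witnessing pair of rows must therefore agree in all earlier columns. The sequence is thus a ladder, and Lemma B.1 bounds its length. ∎

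*Proof of Theorem 4.3(b).* We follow Gao et al. (2019). Two initial actions lead to an absorbing winning state with probabilities $p$ and $1-p$, and otherwise to an absorbing losing state. This is a linear mixture of two kernels.

Let $0=t_0\le\dots\le t_B=K$ be the batch endpoints, and put $T_j=K^{(1-2^{-j})/(1-2^{-B})}$. Under $p=1/2$, some $j\in[B]$ is the first index with $t_j\ge T_j$ with probability at least $1/B$. For one of the two actions, the event $E$ that this occurs and that the action fills at least half of the first $t_j$ episodes has probability at least $1/(2B)$.

The event $E$ depends only on the agent's randomness and the first $\lfloor T_{j-1}\rfloor$ outcomes. Give that action winning probability $1/2-\gamma$, where $\gamma=1/(8B\sqrt{T_{j-1}})$. Each outcome contributes relative entropy at most $4\gamma^2$. By Pinsker's inequality, $E$ retains probability at least $1/(4B)$.

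Each use of the action costs $2\gamma$, so the regret is at least
$$\frac{\gamma T_j}{4B}=\frac{K^{1/(2-2^{1-B})}}{32B^2}\ge\frac{K^{1/2+2^{-B-1}}}{32B^2}.\qquad∎$$

*Proof of Proposition 4.4.* Arms $a$ and parameters $\theta$ lie in $[2K]^q$. Set $f_\theta(\theta)=1$. If $a$ first differs from $\theta$ at index $l$, set
$$f_\theta(a)=\frac{2(l-1)+C(\theta_l,a_l)}{4q}<\frac12.$$
Lemma B.2 gives regret at least $K/4$.

To bound the dimension, fix $\theta^*$ and an $\epsilon$-independent sequence $a^i$ with witnesses $\theta^i$. Necessarily $\epsilon<1$. Nonzero differences have magnitude at least $1/(4q)$, so each witness disagrees with $f_{\theta^*}$ on fewer than $16q^2$ earlier arms. Greedy coloring splits the sequence into $16q^2$ subsequences in which agreement on earlier arms is exact.

Split each subsequence again by the first index $l$ at which $\theta^i$ differs from $\theta^*$. In a resulting part, every arm agrees with $\theta^*$ before index $l$, since otherwise its witness would not disagree on it. For such an arm $a$, we have $f_{\theta^i}(a)=f_{\theta^*}(a)$ exactly when
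$$a_l\notin\{\theta_l^i,\theta_l^*\}\quad\text{and}\quad C(\theta_l^i,a_l)=C(\theta_l^*,a_l).$$
Equivalently, rows $\theta_l^i,\theta_l^*$ agree in column $a_l$ of both $C$ and $C'$. Each part therefore splits into one ladder of $C$ and one of $C'$. The total length is at most $32q^3(6\log_2(2K)+2)$. ∎

## C. Proof of Theorem 5.1

At the first $2H$ steps, a history and a target determine a pair $(x,V)$ of the original process. Recording the history therefore increases neither Eluder dimensions nor covering numbers.

At the last step, put $x=(\tau_1,\tau_2)$. The regression function is $V(0)+\kappa\mathbb T(x)$, where $\kappa=V(1)-V(0)\in[-1,1]$. Its covering number is at most $N_{\mathbb T}$.

To bound its Eluder dimension, take an $\epsilon$-independent sequence with $\epsilon\ge1/K$. Every point has $|\kappa|>1/K$. Divide the sequence into $\lceil\log_2K\rceil$ dyadic groups $|\kappa|\in(\gamma/2,\gamma]$. Within a group, put $t=\epsilon/\gamma\ge1/K$. The witnessing differences of preference functions satisfy
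$$|g_j(x_j)|>t,\qquad\sum_{j'<j}g_j(x_{j'})^2\le4t^2.$$
Lemma D.1 bounds the group's size by $5d_{\mathbb T}$. The combined process thus has complexity $\tilde O(D')$.

Lemmas A.1–A.5 hold for any nested policy sets, so $|J_i-\mathbb T|\le\Delta_i$ on $\Pi_i\times\Pi_i$. Hence $\pi^*$ survives. Every $\pi\in\Pi_{i+1}$ satisfies $\mathbb T(\pi,\pi^*)\ge1/2-2\Delta_i$, so an episode of stage $i+1$ costs at most $4\Delta_i$. The summation in Appendix A now gives the regret bound.

The last step is probed in each evaluation, and three more times in each of the first three stages. This gives the number of human rounds.

For the converse, take two actions with $\mathbb T(1,2)=1/2\pm\gamma$. Only human rounds supply information, and each comparison contributes relative entropy at most $4\gamma^2$. Repeat the proof of Theorem 4.3(b), choosing the action used in at least $t_j$ of the first $2t_j$ trajectories. Each use costs $\gamma$, so the same bound holds. Any episodes after the last human round count as one more batch. Solving for $B$ gives the claim. ∎

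## D. Auxiliary Lemmas

The first lemma is a clipped version of the counting argument of Russo & Van Roy (2013).

**Lemma D.1.** *Let $\mathcal F$ have $1/K$-Eluder dimension at most $d$, and let $t\ge1/K$. Suppose that points $z_1,\dots,z_q$ and differences $g_j\in\mathcal F-\mathcal F$ satisfy $|g_j(z_j)|>t$ and $\sum_{j'<j}\psi_t(g_j(z_{j'}))\le M$. Then $q\le d(M+1)$.*

*Proof.* Insert the points in order into $\lfloor M\rfloor+1$ lists. When $z_j$ arrives, some list has $\sum_z\psi_t(g_j(z))<1$. No term in this sum is clipped, so $\sum_zg_j(z)^2<t^2$. Thus $z_j$ is $t$-independent of that list, and we append it there. Every list ends with at most $d$ points. ∎

The second lemma combines the simulation lemma with the law of total variance. Fix a policy, kernels $\hat P_1,\dots,\hat P_h$ with $h\le H$, and a function $F(x_1,\dots,x_h,s_{h+1})\in[0,1]$.

Define $V_{h+1}=F$, and let $V_l$ be the average of $\hat P_lV_{l+1}(x_l)$ over the policy's action $a_l$. Here $V_{l+1}$ is regarded as a function of $s_{l+1}$ with the earlier history fixed. Put
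$$e_l=(\hat P_l-P_l^*)V_{l+1}(x_l),\qquad\sigma_l^2=\mathrm{Var}_{P_l^*(\cdot\mid x_l)}V_{l+1}.$$

**Lemma D.2.** *Suppose that $|e_l|\le u_l\sqrt{\lambda+\sigma_l^2}+v_l$, where $\sum_l\mathbb Eu_l^2\le\varepsilon^2$ and $\sum_l\mathbb Ev_l\le\zeta$ under the true model. Then*
$$|\hat{\mathbb E}F-\mathbb EF|\le2\varepsilon\sqrt{\mathbb EF}+2\varepsilon\sqrt{\lambda H}+2\varepsilon^2+2\zeta.$$

*Proof.* Telescoping gives $\hat{\mathbb E}F-\mathbb EF=\sum_l\mathbb Ee_l$. It suffices to bound $R=\sum_l\mathbb E|e_l|$.

We have $(P_l^*V_{l+1})^2\ge(\hat P_lV_{l+1})^2-2|e_l|$. Together with Jensen's inequality over $a_l$, this gives
$$\mathbb E\sigma_l^2\le\mathbb EV_{l+1}^2-\mathbb EV_l^2+2\mathbb E|e_l|.$$
Summing over $l$ yields $\sum_l\mathbb E\sigma_l^2\le\mathbb EF+2R$. By Cauchy–Schwarz,
$$R\le\varepsilon\sqrt{\lambda H+\mathbb EF+2R}+\zeta\le\varepsilon\sqrt{\lambda H}+\varepsilon\sqrt{\mathbb EF}+\frac R2+\varepsilon^2+\zeta.$$
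Rearranging proves the lemma. ∎
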